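# Convex Exact Penalty Functions for Semidefinite Constraints: Matching Bounds on the Dimension of a Vectorial Penalty Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much can be gained from a vectorial penalty parameter for a semidefinite constraint of order $\ell$, when the penalty is linear in the parameter and is a convex function of the constraint matrix. Suppose that the Lagrange multiplier is bounded above by a matrix with condition number at most $\kappa$. A scalar parameter guarantees exactness at the cost of penalizing some violations up to $\kappa$ times more than necessary. We prove that, for fixed $1<D<\kappa$ and $\ell\to\infty$, the least dimension $N$ of a parameter that reduces this factor to $D$ for all such bounds satisfies $\ln N\sim \ln^2\ell/\operatorname{artanh}\sqrt{D/\kappa}$. In this sense, no parameter of polynomial dimension is asymptotically better than a scalar one. We also show that weighted sums of convex penalty terms need exponentially many weights, and that the known nonconvex penalty function with matrix parameter, for which $D=1$, is NP-hard to minimize for linear semidefinite programs.

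## 1. Introduction

Exact penalty functions, which go back to Eremin [8] and Zangwill [17], remove constraints from an optimization problem without changing its solutions. For a convex problem with finitely many inequalities, the $\ell_1$ penalty function is convex, and it is exact once the weight of each constraint exceeds the corresponding Lagrange multiplier. A common weight must exceed the largest multiplier. Individual weights avoid this excess, and Burachik, Kaya, and Price [2] reported good numerical results for a method that adjusts them separately (see also [6]).

For cone constraints, Lipp and Boyd [13] used a vectorial penalty parameter together with a slack variable, and their method was analysed in [5]. Dolgopolik [4] developed a general theory of penalty functions $f+\langle\tau,\varphi(\cdot)\rangle$, in which $\varphi$ takes values in an arbitrary proper cone and $\tau$ belongs to the dual cone. For a semidefinite constraint $G(x)\preceq0$, Example 2 of [4] gives the penalty $\operatorname{Tr}(\tau[G(x)]_+)$ with a positive definite matrix $\tau$. It weights different directions independently, but it is in general nonconvex even for affine $G$.

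Since the theory in [4] admits any cone and any penalty term, one can ask whether another choice retains both convexity and the advantage over a scalar parameter. A qualitative obstacle is known: two symmetric matrices have a least upper bound only if they are comparable (Kadison [11]; see the discussion in [5]). There are also exponential lower bounds for polyhedral approximations of the semidefinite cone [9]. Neither result limits penalty terms with values in a general cone, and we are not aware of any earlier bound on their dimension.

The purpose of this paper is to find that dimension. We consider penalty terms that depend on $x$ only through $G(x)$. Let $N(\ell,\kappa,D)$ be the least dimension of a parameter for which a convex penalty can be fitted to every bound on the multiplier with condition number at most $\kappa$, while penalizing positive semidefinite violations at most $D$ times more than exactness requires. A scalar parameter gives $D=\kappa$. We prove that for fixed $1<D<\kappa$
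$$
\lim_{\ell\to\infty}\frac{\ln N(\ell,\kappa,D)}{\ln^2\ell}=\frac1{\operatorname{artanh}\sqrt{D/\kappa}}. \tag{1}
$$

Thus, for large $\ell$, no convex penalty of this form with a matrix parameter improves on the scalar factor $\kappa$ by even one percent. On the other hand, a suitable cone of quasi-polynomial dimension brings the factor arbitrarily close to one. Weighted sums of convex terms need exponential dimension for any fixed improvement, so the general cones of [4] are essential here.

The paper is organized as follows. Section 2 contains the definitions and treats the matrix penalty from [4] and weighted sums. The lower bound in (1) is proved in Section 3, and penalty functions attaining it are constructed in Section 4.

## 2. Convex Penalty Functions with Vectorial Penalty Parameter

Let $\mathbb S^\ell$, $\ell\ge2$, be the space of real symmetric matrices of order $\ell$ with the Löwner order $\preceq$. We write $[A]_+$ for the positive part of $A$, and $\|A\|$ and $\|A\|_F$ for its spectral and Frobenius norms. Consider the problem
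$$
\text{minimize } f(x)\quad\text{subject to}\quad G(x)\preceq0,\quad x\in Q, \tag{$\mathcal P$}
$$
where $f\colon Q\to\mathbb R$ and $G\colon Q\to\mathbb S^\ell$. We assume that it has a globally optimal solution and denote its optimal value by $f_*$. A matrix $\Lambda_*\succeq0$ is a *Lagrange multiplier* if $f(x)+\operatorname{Tr}(\Lambda_*G(x))\ge f_*$ for all $x\in Q$.

The next definition is the construction from [4] with $\varphi=\psi\circ G$.

**Definition 1.** A *penalty scheme* consists of a real normed space $Y$, a closed convex pointed cone $K\subset Y$, a map $\psi\colon\mathbb S^\ell\to K$ with $\psi(A)=0$ iff $A\preceq0$, and a nonempty set $\mathcal T\subset Y^*$. The set $\mathcal T$ is closed under multiplication by positive numbers, and its elements are positive on $K\setminus\{0\}$. For $\tau\in\mathcal T$ put
$$
h_\tau(A)=\langle\tau,\psi(A)\rangle,\qquad \Phi_\tau(x)=f(x)+h_\tau(G(x)).
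$$
The *dimension* of the scheme is $\dim Y$. The scheme is *convex* if all functions $h_\tau$ are convex.

Any convex function $h\colon\mathbb S^\ell\to\mathbb R$ that vanishes on negative semidefinite matrices is monotone with respect to $\preceq$. Indeed, for $S\succeq0$ and $0<\theta<1$ one has
$$
h(A-S)\le\theta h(A/\theta)+(1-\theta)h\big(-S/(1-\theta)\big)=\theta h(A/\theta),
$$
and one can let $\theta\to1$. Hence a convex scheme gives a convex function $\Phi_\tau$ whenever $f$ is convex and $G$ is matrix convex. The choice $G(x)=x$ shows that convexity of the scheme is also necessary for this.

For $\Lambda\succ0$ define
$$
p_\Lambda(A)=\max_{0\preceq\Lambda_*\preceq\Lambda}\operatorname{Tr}(\Lambda_*A)
=\operatorname{Tr}[\Lambda^{1/2}A\Lambda^{1/2}]_+
=\min_{S\succeq A,\ S\succeq0}\operatorname{Tr}(\Lambda S). \tag{2}
$$
A congruence reduces these equalities to the case $\Lambda=I$. The last expression is the penalty of Lipp and Boyd [13] after elimination of the slack variable.

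**Lemma 1.** *Let $\tau\in\mathcal T$ and $\Lambda\succ0$. The equality $\inf_Q\Phi_\tau=f_*$ holds for every problem $(\mathcal P)$ having a Lagrange multiplier $\Lambda_*\preceq\Lambda$ if and only if $h_\tau\ge p_\Lambda$.*

*Proof.* If $h_\tau\ge p_\Lambda$, then $\Phi_\tau\ge f+\operatorname{Tr}(\Lambda_*G)\ge f_*$, with equality at a solution of $(\mathcal P)$. Conversely, let $0\preceq\Lambda_*\preceq\Lambda$, $Q=\mathbb S^\ell$, $G(x)=x$, and $f(x)=-\operatorname{Tr}(\Lambda_*x)$. Then $f_*=0$ and $\Lambda_*$ is a multiplier, so $h_\tau(x)\ge\operatorname{Tr}(\Lambda_*x)$ for all $x$. ∎

By [4, Lemma 1], the equality $\inf_Q\Phi_\tau=f_*$ makes every $c\tau$ with $c>1$ a global exact penalty parameter. Thus $p_\Lambda$ is the threshold for exactness under the bound $\Lambda_*\preceq\Lambda$. Note that $p_\Lambda(A)=\operatorname{Tr}(\Lambda A)$ for $A\succeq0$.

**Definition 2.** A scheme is *$(\kappa,D)$-tight* if for every $\Lambda$ with $I\preceq\Lambda\preceq\kappa I$ there exists $\tau\in\mathcal T$ such that $h=h_\tau$ satisfies
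$$
h(A)\ge p_\Lambda(A)\quad\forall A\in\mathbb S^\ell,\qquad h(A)\le D\operatorname{Tr}(\Lambda A)\quad\forall A\succeq0. \tag{3}
$$
The least dimension of a convex $(\kappa,D)$-tight scheme is denoted by $N(\ell,\kappa,D)$. It equals $+\infty$ if there is no such scheme of finite dimension.

The dependence of $\tau$ on $\Lambda$ is arbitrary, and no homogeneity or symmetry of $\psi$ is assumed.

**Example 1.** The scalar scheme $h_\tau(A)=\tau\operatorname{Tr}[A]_+$ is convex and $(\kappa,\kappa)$-tight. No one-dimensional scheme has $D<\kappa$. To see this, choose orthonormal $u,v$ with $h_\tau(uu^T)\ge h_\tau(vv^T)$ and take $\Lambda=I+(\kappa-1)vv^T$.

**Example 2.** The matrix scheme $h_\tau(A)=\operatorname{Tr}(\tau[A]_+)$, $\tau\succ0$, from [4] is $(\kappa,1)$-tight for every $\kappa$, since one can take $\tau=\Lambda$. For diagonal matrices it reduces to the weighted $\ell_1$ penalty. In general it is nonconvex, with the following consequence.

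**Proposition 1.** *Let $\kappa>1$ be rational and $\varrho=(\kappa+1)^2/(4\kappa)$. Consider the scheme from Example 2 with $I\preceq\tau\preceq\kappa I$. Then $p_\tau\le h_\tau\le\varrho\,p_\tau$. Approximating $\inf_Q\Phi_\tau$ within any fixed factor less than $\varrho$ is NP-hard, even if the data are rational, $Q$ is a polyhedron, $f$ and $G$ are affine, and $f\ge0$ on $Q$.*

*Proof.* The first inequality follows from (2) with $S=[A]_+$. Let the columns of $V$ be an orthonormal basis of the range of $[A]_+$, and let $P=VV^T$. The matrix Kantorovich inequality $V^T\tau^{-1}V\preceq\varrho(V^T\tau V)^{-1}$ (see [14]) is equivalent to $P\tau P\preceq\varrho\tau$. Hence $h_\tau(A)=\operatorname{Tr}(P\tau PA)\le\varrho\,p_\tau(A)$.

By [10], for each $\varepsilon>0$ it is NP-hard to distinguish the following two cases for a system of equations $a_j^Tx=b_j$, $1\le j\le q$, with integer coefficients:

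- (a) some $x$ satisfies at least $(1-\varepsilon)q$ equations;
- (b) no real $x$ satisfies more than $\varepsilon q$ equations.

Put $\tau_0=\operatorname{diag}(1,\kappa)$, $w=(\kappa,1)^T$, $e=(1,-1)^T$, and $\pi(t)=\operatorname{Tr}(\tau_0[ww^T-tee^T]_+)$. As $t\to\infty$, the positive part tends to $(u^Tw)^2uu^T$, where $u=(1,1)^T/\sqrt2$. Therefore
$$
\pi(0)=\kappa(\kappa+1),\qquad \pi(t)\to\pi_\infty=(\kappa+1)^3/4=\varrho\,\pi(0).
$$
Fix $t_0>0$ such that $\pi(t)\ge(1-\varepsilon)\pi_\infty$ for $t\ge t_0$. By Cramer's rule, one can compute an integer $L$ of polynomial bit length such that every inconsistent subsystem has, at every point, a residual of modulus at least $t_0/L$. In the variables $(x,x_0,t)$ define
$$
Q=\{0\le x_0\le1,\ \ t_j\ge L|a_j^Tx-b_jx_0|\ \ \forall j\},\qquad f=q\pi_\infty(1-x_0),
$$
$$
G=\bigoplus_{j=1}^q\big(x_0ww^T-t_jee^T\big),\qquad \tau=\bigoplus_{j=1}^q\tau_0 .
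$$
The feasible points are those points of $Q$ for which $x_0=0$.

In case (a), take $x_0=1$, put $t_j=0$ for the satisfied equations, and let the other $t_j$ tend to infinity. This gives $\inf_Q\Phi_\tau\le q(\pi(0)+\varepsilon\pi_\infty)$. In case (b), for $x_0>0$ the equations with $t_j/x_0<t_0$ form a consistent subsystem, so there are at most $\varepsilon q$ of them. Hence $\Phi_\tau\ge(1-\varepsilon)^2q\pi_\infty$ on $Q$. The ratio of the two bounds tends to $\varrho$ as $\varepsilon\to0$. ∎

The most direct way to retain convexity is to assign individual weights to several convex penalty terms. This requires exponentially many terms, as does polyhedral approximation of the semidefinite cone (cf. [9]).

**Proposition 2.** *Let $1\le D<\kappa$. There exists $c>0$ such that, for all large $\ell$, every $(\kappa,D)$-tight scheme with $K=\mathbb R^N_+$ and convex components $\psi_1,\dots,\psi_N$ has $N\ge e^{c\ell}$.*

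*Proof.* Choose $\Lambda_i\in\partial\psi_i(0)$ with $\operatorname{Tr}\Lambda_i=\psi_i'(0;I)$. By monotonicity $\Lambda_i\succeq0$. Fix $\eta\in(0,1)$ with $(1-\eta)^2\kappa>D$ and put $k=\lfloor\eta\ell\rfloor$.

For a unit vector $v$ and a uniformly random orthogonal projection $P$ of rank $k$, the probability that $|Pv|^2\le(1-\eta)k/\ell$ is at most $e^{-\eta^2k/4}$ (see [3]). Suppose that $N\ell<e^{\eta^2k/4}$. A union bound over eigenbases of the matrices $\Lambda_i$ gives a projection $P$ with $\operatorname{Tr}(\Lambda_iP)\ge(1-\eta)(k/\ell)\operatorname{Tr}\Lambda_i$ for all $i$.

Let $h_\tau$ satisfy (3) for $\Lambda=P+\kappa(I-P)$. Then $h_\tau'(0;I)\ge\operatorname{Tr}\Lambda\ge(1-\eta)\kappa\ell$, and so
$$
Dk\ge h_\tau(P)\ge\sum_i\tau_i\operatorname{Tr}(\Lambda_iP)\ge(1-\eta)\frac k\ell\,h_\tau'(0;I)\ge(1-\eta)^2\kappa k,
$$
which is impossible. ∎

## 3. A Lower Bound on the Dimension of the Penalty Parameter

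We now allow an arbitrary cone. Throughout this section we fix a convex $(\kappa,D)$-tight scheme of finite dimension $N$ and put $n=\lfloor\ell/2\rfloor$.

The idea is to turn a violation in a direction of weight $\kappa$ into a violation of size $g<\kappa/D$ in a direction of weight $1$, by alternating two kinds of steps. Steps of the first kind cannot decrease the penalty, by monotonicity. Steps of the second kind barely change it unless $N$ is large. Yet by (3) the penalty must fall from about $\kappa$ or more to about $Dg$ or less.

Let $\mathcal V$ be the linear span of the functions $h_\tau$, so that $\dim\mathcal V\le N$. For an orthogonal projection $P$ of rank $n$ put $\Lambda_P=I+(\kappa-1)P$. Consider the set of convex $h\in\mathcal V$ that vanish on negative semidefinite matrices and satisfy (3) with $\Lambda=\Lambda_P$. This set is nonempty and, as a multifunction of $P$, has closed graph. By the Kuratowski–Ryll-Nardzewski theorem it has a Borel selection $h_P$.

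Each $h_P$ is monotone, so $0\le h_P(A)\le D\kappa\operatorname{Tr}[A]_+$. Being convex and of linear growth, $h_P$ is globally Lipschitz continuous. For a linear isometry $V\colon\mathbb R^d\to\mathbb R^\ell$ and $w\in\mathbb R^d$ define
$$
h_P[V,w]=\lim_{t\to+\infty}h_P\big(Vww^TV^T-t(I-VV^T)\big)\in\big[0,\,D\kappa|w|^2\big].
$$

Let $B\in\mathbb S^d$, $0\preceq B\preceq I$, and $d\le n$. The map $\xi\mapsto(B^{1/2}\xi,(I-B)^{1/2}\xi)$ shows that $B=V^TPV$ for some pair $(P,V)$ as above. If $(P',V')$ is another such pair, then the maps $PV\xi\mapsto P'V'\xi$ and $(I-P)V\xi\mapsto(I-P')V'\xi$ are isometries. They extend to an orthogonal matrix $U$ with $P'=UPU^T$ and $V'=UV$. Therefore the average with respect to the Haar probability measure
$$
H(B,w)=\int_{O(\ell)}h_{UPU^T}[UV,w]\,dU
$$
depends only on $B$ and $w$.

**Lemma 2.** *The following statements hold:*

1. *$H(B,w)\le D\big(|w|^2+(\kappa-1)w^TBw\big)$;*
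2. *$H(\beta,1)\ge(\beta/\kappa+1-\beta)^{-1}$ for $d=1$ and $\beta\in[0,1]$;*
3. *$H(V_1^TBV_1,V_1^Tw)\le H(B,w)$ for any linear isometry $V_1\colon\mathbb R^{d'}\to\mathbb R^d$, with equality if $d'=d$.*

*Proof.* Put $v=Vw$. The first statement follows from $h_P[V,w]\le h_P(vv^T)$ and (3). For the second, use (2) and (3) with $\Lambda_*=vv^T/(v^T\Lambda_P^{-1}v)\preceq\Lambda_P$.

For the third, let $V'=VV_1$, $P_\perp=I-V'V'^T$, and $v'=V'V_1^Tw=v-P_\perp v$. For every $\varepsilon>0$,
$$
v'v'^T\preceq(1+\varepsilon)vv^T+(1+\varepsilon^{-1})|v|^2P_\perp,\qquad P_\perp\succeq I-VV^T .
$$
Monotonicity and Lipschitz continuity give $h_P[V',V_1^Tw]\le h_P[V,w]+O(\varepsilon)$. Let $\varepsilon\to0$ and average. If $d'=d$, apply the result to $V_1^T$ as well. ∎

Steps of the first kind rely on Ameur's theorem that Hilbert couples are exact Calderón couples [1]. In real matrix form it reads as follows.

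> Let $B_0,B_1\in\mathbb S^d$ be positive definite, and let $w'^T(B_0+tB_1)^{-1}w'\le w^T(B_0+tB_1)^{-1}w$ for all $t>0$. Then there is a real matrix $L$ such that $Lw=w'$ and $LB_iL^T\preceq B_i$ for $i=0,1$.

Here $w^T(B_0+tB_1)^{-1}w$ is the value at $1/t$ of the quadratic $K$-functional of the norms $|B_i^{-1/2}\cdot|$. The inequalities for $L$ say that it is a contraction in both norms.

Below, vectors are padded with zeros when necessary.

**Lemma 3.** *Let $B\in\mathbb S^d$, $0\prec B\prec I$, and put $q_t(w)=w^T(B+t(I-B))^{-1}w$. Let $0\preceq C\preceq I$ be a matrix of order at most $n-3d$. If $q_t(w')\le q_t(w)$ for all $t>0$, then*
$$
H(B\oplus C,\,w')\le H(B\oplus I_d\oplus0_d\oplus C,\,w).
$$

*Proof.* Take $L$ from Ameur's theorem with $B_0=B$ and $B_1=I-B$, and define
$$
V_1\xi=\Big(L^T\xi,\ \ (B-LBL^T)^{1/2}\xi,\ \ \big(I-B-L(I-B)L^T\big)^{1/2}\xi\Big).
$$
Then $V_1^TV_1=I$, $V_1^T(B\oplus I_d\oplus0_d)V_1=B$, and $V_1^T(w,0,0)=w'$. Apply the third statement of Lemma 2 to $V_1\oplus I$. ∎

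Steps of the second kind change one sign. For $k\ge2$ let $\Pi$ be the tridiagonal matrix of order $k+1$ with $1/2$ on the diagonal and $1/4$ on the two adjacent diagonals. Then $0\prec\Pi\prec I$. Put $u_\pm=(1,0,\dots,0,\pm1)^T/\sqrt2\in\mathbb R^{k+1}$.

The next proof borrows two standard devices from communication complexity: pointer chasing (see [15]) and the trace norm bound on the rank (see [12]).

**Lemma 4.** *Let $0\preceq C\preceq I$ be of order $d_1$, let $z\in\mathbb R^{d_1}$ and $\alpha\in\mathbb R$, and let $m\ge1$ satisfy $m(k+2)+d_1\le n$. Put $H^\pm=H\big(\Pi^{\oplus m}\oplus C,\,(\alpha u_\pm,0,\dots,0,z)\big)$. Then*
$$
|H^+-H^-|\le2D\kappa\,(\alpha^2+|z|^2)\,\sqrt N\,m^{3/2-k}.
$$

*Proof.* Choose linear isometries $\iota_{-1},\iota_0,\dots,\iota_{2k+2}\colon\mathbb R^m\to\mathbb R^\ell$ with mutually orthogonal ranges. In the orthogonal complement of these ranges choose a projection $P'$ of rank $n-m(k+2)$ and an isometry $V'$ with $V'^TP'V'=C$.

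Let $X=(X_1,\dots,X_k)$ and $Z=(Z_1,\dots,Z_{k-1})$ consist of independent uniformly random signed permutation matrices of order $m$. Put $X_0=X_{k+1}=Z_0=Z_k=I$ and define
$$
E_i=\frac{\iota_{2i-1}+\iota_{2i}X_i}{\sqrt2}\quad(0\le i\le k+1),\qquad
V_i=\frac{\iota_{2i}+\iota_{2i+1}Z_i}{\sqrt2}\quad(0\le i\le k).
$$
Then $P_X=\sum_iE_iE_i^T+P'$ is a projection of rank $n$ that depends only on $X$, and $V_Z=(V_0,\dots,V_k,V')$ is an isometry that depends only on $Z$.

The matrix $V_Z^TP_XV_Z$ is the direct sum of a block tridiagonal matrix and $C$. The blocks are $V_i^TP_XV_i=\frac12I$ and $V_i^TP_XV_{i-1}=\frac14X_iZ_{i-1}$. Put $O_0=I$ and $O_i=X_iZ_{i-1}O_{i-1}$. Conjugation by $O_0\oplus\dots\oplus O_k$ turns the tridiagonal part into $\Pi\otimes I_m$, which equals $\Pi^{\oplus m}$ up to a permutation of coordinates.

Let $e_1$ be the first basis vector of $\mathbb R^m$, and put
$$
w=\big(\alpha e_1/\sqrt2,\,0,\dots,0,\,\alpha e_1/\sqrt2,\,z\big),\qquad
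\chi(X,Z)=(O_k)_{11}=(X_kZ_{k-1}\cdots Z_1X_1)_{11}.
$$
The variable $\chi$ takes each of the values $\pm1$ with probability $1/(2m)$ and is zero otherwise. When $\chi=\pm1$, the above change of basis takes $w$ to $(\alpha u_\pm,0,\dots,0,z)$. Consequently,
$$
\frac{H^+-H^-}{2m}=\int_{O(\ell)}\mathbb E\big[\chi(X,Z)\,\mathcal H_U(X,Z)\big]\,dU,\qquad
\mathcal H_U(X,Z)=h_{UP_XU^T}[UV_Z,w]. \tag{4}
$$

Regard $\chi$ and $\mathcal H_U$ as matrices with rows indexed by $X$ and columns indexed by $Z$, and let $\nu$ be the number of entries of each. The matrix $\mathcal H_U$ is a limit of matrices of rank at most $N$, and its entries lie in $[0,D\kappa|w|^2]$. Hence its trace norm is at most $D\kappa|w|^2\sqrt{N\nu}$.

Expanding the matrix product gives $\chi=\sum_\sigma\xi_\sigma(X)\zeta_\sigma(Z)$, where $\sigma=(a_1,b_1,\dots,a_{k-1},b_{k-1})$ runs over $\{1,\dots,m\}^{2k-2}$ and
$$
\xi_\sigma=(X_1)_{a_1,1}(X_2)_{a_2,b_1}\cdots(X_k)_{1,b_{k-1}},\qquad
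\zeta_\sigma=\prod_{i=1}^{k-1}(Z_i)_{b_i,a_i}.
$$
The entries of a random signed permutation matrix are pairwise orthogonal in $L^2$ and have second moment $1/m$. So the functions $\xi_\sigma$ are orthogonal with second moment $m^{-k}$, and the functions $\zeta_\sigma$ are orthogonal with second moment $m^{1-k}$.

The expansion is therefore a singular value decomposition up to normalization, and $\|\chi\|=\sqrt\nu\,m^{1/2-k}$. By the duality of the trace and spectral norms, the integrand in (4) has modulus at most $D\kappa|w|^2\sqrt N\,m^{1/2-k}$. ∎

**Theorem 1.** *For any fixed $1\le D<\kappa$ one has*
$$
\liminf_{\ell\to\infty}\frac{\ln N(\ell,\kappa,D)}{\ln^2\ell}\ge\frac1{\operatorname{artanh}\sqrt{D/\kappa}}.
$$

*Proof.* Fix $g\in(1,\kappa/D)$ and put $\omega=(\sqrt g-1)/(\sqrt g+1)$. Choose $\varepsilon\in(0,1/2)$ so small that
$$
c_0:=\Big(\frac{1-\varepsilon}\kappa+\varepsilon\Big)^{-1}-D\big(g+\varepsilon\kappa(g+1)\big)>0 .
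$$
For an even $k$ put $d=k+3$ and $M=\lceil(k+2)/(2\varepsilon^2\omega^k)\rceil$. For large $\ell$, let $k$ be the largest even integer such that $2+2Md\le n/2$, and let $m=\lfloor n/(2k+4)\rfloor$. Then
$$
k\sim\frac{\ln\ell}{\ln(1/\omega)},\qquad \ln m\sim\ln\ell,\qquad M\le\ell. \tag{5}
$$
These choices ensure the dimension requirements of Lemmas 3 and 4 below.

Let $B=\Pi\oplus(1-\varepsilon)\oplus\varepsilon\in\mathbb S^d$. For $0\le j\le M$ define
$$
w_j^\pm=\Big(\sqrt\varepsilon\,u_\pm,\ \sqrt{1-j/M},\ \sqrt{gj/M}\Big),\qquad
H_j^\pm=H\big(B\oplus I_{jd}\oplus0_{jd}\oplus\Pi^{\oplus(m-1)},\,w_j^\pm\big).
$$

We claim that $q_t(w_j^-)\le q_t(w_{j+1}^+)$ for all $t>0$ and $j<M$. Put $\theta=(\sqrt t-1)/(\sqrt t+1)$. The matrix $\Pi+t(I-\Pi)$ equals $(\sqrt t+1)^2/4$ times the tridiagonal matrix with diagonal entries $1+\theta^2$ and adjacent entries $-\theta$. The latter has determinant $\Delta=1+\theta^2+\dots+\theta^{2k+2}\le k+2$, and the upper right entry of its inverse is $\theta^k/\Delta$. Therefore
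$$
q_t(w_{j+1}^+)-q_t(w_j^-)=\frac{8\varepsilon\,\theta^k}{(\sqrt t+1)^2\Delta}
+\frac1M\Big(\frac g{\varepsilon+(1-\varepsilon)t}-\frac1{1-\varepsilon+\varepsilon t}\Big).
$$
The first term is nonnegative because $k$ is even. If $t\le g$, the second term is nonnegative as well, since
$$
\frac{\varepsilon+(1-\varepsilon)t}{1-\varepsilon+\varepsilon t}\le\max\{1,t\}\le g.
$$
If $t>g$, then $\theta>\omega$. In this case the first term is at least $2\varepsilon\omega^k/((k+2)t)$ and the second is at least $-1/(M\varepsilon t)$. Their sum is nonnegative by the choice of $M$, which proves the claim.

Lemmas 3 and 4, applied after a permutation of coordinates, now give
$$
H_j^-\le H_{j+1}^+,\qquad H_j^+\le H_j^-+2D\kappa(g+1)\sqrt N\,m^{3/2-k}.
$$
By Lemma 2,
$$
H_0^-\ge H(1-\varepsilon,1)\ge\Big(\frac{1-\varepsilon}\kappa+\varepsilon\Big)^{-1},\qquad
H_M^+\le D\big(g+\varepsilon\kappa(g+1)\big).
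$$
Summing over $j$, we obtain
$$
c_0\le H_0^--H_M^+\le2D\kappa(g+1)\,M\sqrt N\,m^{3/2-k}.
$$
In view of (5), this yields
$$
\ln N\ge(2k-3)\ln m-2\ln\ell-O(1)=(2+o(1))\frac{\ln^2\ell}{\ln(1/\omega)}.
$$
It remains to note that $\ln(1/\omega)=2\operatorname{artanh}(g^{-1/2})$ and to let $g\to\kappa/D$. ∎

## 4. Convex Penalty Functions Attaining the Bound

The functions $p_\Lambda$ are convex and satisfy (3) with $D=1$, but they depend on $\Lambda$ nonlinearly. We shall approximate them by polynomials in a Cayley transform of $\Lambda$, whose monomials serve as coordinates of $\tau$. Truncating a power series may destroy convexity, so we add a small multiple of one convex function that dominates all the remainders. This is a control function in the sense of Veselý and Zajíček [16]. The constant in (1) comes from the fact that it can be chosen of size $O(\ell)\operatorname{Tr}[A]_+$.

Put $\lambda(A)=\max\{0,\lambda_{\max}(A)\}$. For $\sigma>0$ let $\Omega_\sigma=\{B\in\mathbb S^\ell\mid B\preceq\sigma^{-1}I\}$. Given a function $v$ on $\Omega_\sigma$, define
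$$
v^{[\sigma]}(A)=s\,v(A/s),\qquad s=\sigma\lambda(A),
$$
if $\lambda(A)>0$, and $v^{[\sigma]}(A)=0$ otherwise.

**Lemma 5.** *Let $v$ be smooth and convex on $\Omega_\sigma$ and bounded on negative semidefinite matrices. If $v(B)\ge v'(B)[B]$ on $\Omega_\sigma$, then $v^{[\sigma]}$ is convex on $\mathbb S^\ell$.*

*Proof.* The perspective $(A,s)\mapsto s\,v(A/s)$ is convex on the convex set $\{s>0,\ s\ge\sigma\lambda(A)\}$. Its derivative in $s$ is $v(B)-v'(B)[B]\ge0$, where $B=A/s$. Hence its infimum over $s$ equals $v^{[\sigma]}(A)$; for $A\preceq0$ this uses the boundedness assumption. Partial minimization preserves convexity. ∎

We use the Chen–Harker–Kanzow–Smale smoothing of the positive part (see, e.g., [7]):
$$
\phi(B)=\tfrac12\operatorname{Tr}(B+M_B),\qquad M_B=(I+B^2)^{1/2}.
$$
It is bounded on negative semidefinite matrices, and a computation with eigenvalues gives
$$
\phi(B)\ge\tfrac14\operatorname{Tr}M_B^{-1},\qquad \phi(B)-\phi'(B)[B]=\tfrac12\operatorname{Tr}M_B^{-1}. \tag{6}
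$$
Write the eigenvalues of $B$ as $\tan\alpha_i$ with $|\alpha_i|<\pi/2$. In an eigenbasis of $B$, the divided difference formula for the second derivative of a trace function gives, for $\Xi\in\mathbb S^\ell$,
$$
\phi''(B)[\Xi,\Xi]=\sum_{i,j}\frac{\cos\alpha_i\cos\alpha_j(\cos\alpha_i+\cos\alpha_j)}{2(1+\cos(\alpha_i-\alpha_j))}\,\Xi_{ij}^2
\ \ge\ \tfrac12\big\|M_B^{-1}\Xi M_B^{-1/2}\big\|_F^2. \tag{7}
$$

**Lemma 6.** *Let $b\ge1$ and $\sigma>0$. Let $Z$ be a complex matrix such that $\|Z\|\le b$ and $\|(Z-B)^{-1}\|\le b$ for all $B\in\Omega_\sigma$. Put $u(B)=\operatorname{Tr}\big(Z(Z-B)^{-1}\big)$. Then for every $\gamma\in\mathbb C$ with $|\gamma|\le1$ the function $108\,b^7\phi^{[\sigma]}+\operatorname{Re}(\gamma u^{[\sigma]})$ is convex and nonnegative.*

*Proof.* Write $R=(Z-B)^{-1}$, $M=M_B$, and $b_1=3b^2$. Since $BR=ZR-I$, one has $\|MR\|\le\|R\|+\|BR\|\le b_1$. Similarly $\|RM\|\le b_1$. The three lines theorem then gives $\|M^{1/2}RM^{1/2}\|\le b_1$. It follows that
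$$
|u(B)|\le bb_1\operatorname{Tr}M^{-1},\qquad
|u'(B)[B]|=\big|\operatorname{Tr}\big(Z(RM)(BM^{-2})(MR)\big)\big|\le bb_1^2\operatorname{Tr}M^{-1}.
$$
Furthermore,
$$
u''(B)[\Xi,\Xi]=2\operatorname{Tr}\Big(Z(RM)\,(M^{-1}\Xi M^{-1/2})\,(M^{1/2}RM^{1/2})\,(M^{-1/2}\Xi M^{-1})\,(MR)\Big),
$$
which has modulus at most $2bb_1^3\|M^{-1}\Xi M^{-1/2}\|_F^2$. By (6) and (7), the function $v=4bb_1^3\phi+\operatorname{Re}(\gamma u)$ is nonnegative and satisfies the assumptions of Lemma 5. ∎

**Proposition 3.** *Fix $g>1$, put $\omega=(\sqrt g-1)/(\sqrt g+1)$, and fix $r\in(\omega,1)$. Let $k=\lceil\ln(\ell\ln\ell)/\ln(r/\omega)\rceil$. There exist numbers $\varepsilon_\ell\to0$ and convex functions $h^T$ on $\mathbb S^\ell$, indexed by the matrices $T$ with $g^{-1/2}I\preceq T\preceq g^{1/2}I$, such that*
$$
p_T(A)\le h^T(A)\le p_T(A)+\varepsilon_\ell\operatorname{Tr}[A]_+\qquad\forall A\in\mathbb S^\ell, \tag{8}
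$$
*and the functions $h^T$ span a space of dimension at most $\ell^{2k}$.*

*Proof.* **Step 1: a holomorphic family.** Put $c=(1-r)/(1+r)$, $b=2/c$, and $\eta=\ell^{-2}$. Let the contour $\Gamma$ run along the imaginary axis from $-i\eta$ to $-ib$, then along the right half of the circle $|z|=b$ to $ib$, and then along the imaginary axis to $i\eta$. Take the branch of $\sqrt{z^2+\eta^2}$ in the closed right half-plane that is positive for $z>0$. For real $t<b$,
$$
\frac1{2\pi i}\int_\Gamma\frac{\sqrt{z^2+\eta^2}}{z-t}\,dz=\frac12\Big(t+\sqrt{t^2+\eta^2}\Big). \tag{9}
$$
To check this for $t\ne0$, close $\Gamma$ by the segment from $i\eta$ to $-i\eta$. The closed contour contributes $\sqrt{t^2+\eta^2}$ if $t>0$ and zero if $t<0$. The segment contributes
$$
\frac t{2\pi}\int_{-\eta}^\eta\frac{\sqrt{\eta^2-y^2}}{t^2+y^2}\,dy=\frac12\Big(\operatorname{sign}(t)\sqrt{t^2+\eta^2}-t\Big).
$$
Subtraction gives (9), and the case $t=0$ follows by continuity.

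For a complex matrix $E$ with $\|E\|\le r$ put $\Theta=(I-E)(I+E)^{-1}$. Then $\|\Theta\|\le1/c$, and the Hermitian part of $\Theta$ is
$$
(I+E^*)^{-1}(I-E^*E)(I+E)^{-1}\succeq cI.
$$
For $z=|z|e^{i\vartheta}\in\Gamma$ let $Z=e^{i\vartheta}\Theta$. On $\Gamma$ one has $\cos\vartheta\ge0$, and either $\cos\vartheta=0$ or $|z|=b$. Hence for $B\in\Omega_{|z|}$ the Hermitian part of $e^{-i\vartheta}(Z-B)$ is at least $(c-\cos\vartheta/|z|)I\succeq(c/2)I$. So Lemma 6 applies with $\sigma=|z|$. Denote the corresponding function $u$ by $u_z$, and define
$$
F(E,A)=\frac1{2\pi i}\int_\Gamma\frac{\sqrt{z^2+\eta^2}}z\,u_z^{[|z|]}(A)\,\frac{dz}{|z|},\qquad
W(A)=108\,b^7\int_\Gamma\phi^{[|z|]}(A)\,\frac{|dz|}{|z|}.
$$
The function $F(\cdot,A)$ is holomorphic for $\|E\|<r$ and continuous for $\|E\|\le r$. Since $|\sqrt{z^2+\eta^2}|\le\sqrt2|z|$ on $\Gamma$, Lemma 6 shows that
$$
W+\operatorname{Re}\big(\gamma F(E,\cdot)\big)\ \text{ is convex and nonnegative whenever } |\gamma|\le1,\ \|E\|\le r. \tag{10}
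$$
Moreover, $\phi^{[\sigma]}(A)\le(1+\ell\sigma)\operatorname{Tr}[A]_+$. Therefore
$$
W(A)\le108\,b^7\big(2\ln(b/\eta)+\pi+(2+\pi)b\ell\big)\operatorname{Tr}[A]_+\le C_1\ell\operatorname{Tr}[A]_+, \tag{11}
$$
where $C_1$ depends only on $r$.

**Step 2: real parameters.** Let $E$ be real and symmetric, and put $T=\Theta^{-1}$. Suppose that $\lambda=\lambda(A)>0$. The eigenvalues $t_j$ of $T^{1/2}AT^{1/2}$ satisfy $t_j/\lambda\le1/c<b$, and
$$
u_z^{[|z|]}(A)=z|z|\lambda^2\operatorname{Tr}\big(\Theta(z\lambda\Theta-A)^{-1}\big)=z|z|\lambda\sum_j\frac1{z-t_j/\lambda}.
$$
By (9),
$$
F(E,A)=\frac12\sum_j\Big(t_j+\sqrt{t_j^2+\eta^2\lambda^2}\Big).
$$
In other words, $F(E,\cdot)=v^{[\eta]}$ with $v(B)=\phi(T^{1/2}BT^{1/2})$. This function is real, it is convex by Lemma 5, and
$$
p_T(A)\le F(E,A)\le p_T(A)+\ell^{-1}\operatorname{Tr}[A]_+. \tag{12}
$$

**Step 3: truncation.** Every $T$ from the statement corresponds to $E=\omega J$ with $J\in\mathbb S^\ell$ and $\|J\|\le1$. Let $F_k(J,A)$ be the Taylor polynomial of degree $k-1$ at zero of the function $\zeta\mapsto F(\zeta J,A)$, evaluated at $\zeta=\omega$. It is a real polynomial of degree less than $k$ in the entries of $J$, whose coefficients are functions of $A$. Define
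$$
h^T=F_k(J,\cdot)+\delta W,\qquad \delta=\frac r{r-\omega}\Big(\frac\omega r\Big)^k.
$$
There are at most $(1+\ell(\ell+1)/2)^{k-1}\le\ell^{2k}$ monomials, and $W$ does not depend on $J$. This proves the dimension bound.

By Cauchy's formula for the remainder,
$$
F(\omega J,A)-F_k(J,A)=\frac1{2\pi i}\oint_{|\zeta|=r}\frac{(\omega/\zeta)^k}{\zeta-\omega}F(\zeta J,A)\,d\zeta .
$$
The left-hand side is real. Hence there are numbers $\gamma(\vartheta)$, independent of $A$ and of modulus at most one, such that
$$
h^T=F(\omega J,\cdot)+\frac\delta{2\pi}\int_0^{2\pi}\Big(W+\operatorname{Re}\big(\gamma(\vartheta)F(re^{i\vartheta}J,\cdot)\big)\Big)\,d\vartheta .
$$
By (10), the integrand is convex and lies between $0$ and $2W$. Thus $h^T$ is convex, and (11) and (12) give (8) with $\varepsilon_\ell=\ell^{-1}+2C_1\delta\ell=O(1/\ln\ell)$. ∎

**Theorem 2.** *For any fixed $1<D<\kappa$ one has*
$$
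\lim_{\ell\to\infty}\frac{\ln N(\ell,\kappa,D)}{\ln^2\ell}=\frac1{\operatorname{artanh}\sqrt{D/\kappa}}.
$$

*Proof.* By Theorem 1, only the upper bound is needed. Fix $D_1\in(1,D)$ and apply Proposition 3 with $g=\kappa/D_1$ and some $r\in(\omega,1)$.

Let $\mathcal V$ be the span of the functions $h^T$, and let $Y=\mathcal V^*$ with any norm. Define $\psi(A)\in Y$ to be evaluation at $A$, and let $K$ be the closed convex cone generated by all $\psi(A)$. Let $\mathcal T\subset Y^*=\mathcal V$ consist of the positive multiples of the functions $h^T$. By (8),
$$
g^{-1/2}\operatorname{Tr}[A]_+\le h^T(A)\le(g^{1/2}+\varepsilon_\ell)\operatorname{Tr}[A]_+ .
$$
Hence $\psi(A)=0$ iff $A\preceq0$.

Since $\mathcal V$ has a basis consisting of functions $h^T$, there is $C_2>0$ with $\|\psi(A)\|\le C_2\operatorname{Tr}[A]_+$. Therefore $\langle h^T,y\rangle\ge\|y\|/(C_2\sqrt g)$ for $y=\psi(A)$. By the triangle inequality and continuity, this holds for all $y\in K$. So $K$ is pointed, the elements of $\mathcal T$ are positive on $K\setminus\{0\}$, and we have a convex scheme of dimension at most $\ell^{2k}$.

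Let $I\preceq\Lambda\preceq\kappa I$. Raise all eigenvalues of $\Lambda$ that are smaller than $D_1$ to $D_1$, and call the resulting matrix $\Lambda_1$. Then $\Lambda\preceq\Lambda_1\preceq D_1\Lambda$, and the spectrum of $T=\Lambda_1/\sqrt{\kappa D_1}$ lies in $[g^{-1/2},g^{1/2}]$. For $\tau=\sqrt{\kappa D_1}\,h^T$, inequality (8) gives
$$
h_\tau\ge p_{\Lambda_1}\ge p_\Lambda,\qquad h_\tau(A)\le(D_1+\kappa\varepsilon_\ell)\operatorname{Tr}(\Lambda A)\quad\forall A\succeq0 .
$$
The scheme is thus $(\kappa,D)$-tight for all large $\ell$, and
$$
\limsup_{\ell\to\infty}\frac{\ln N(\ell,\kappa,D)}{\ln^2\ell}\le\frac2{\ln(r/\omega)}.
$$
Letting $r\to1$ and then $D_1\to D$ completes the proof. ∎

**Remark 1.** Theorem 2 can be inverted. Fix $\kappa>1$ and positive integers $N_\ell$ with $\ln N_\ell/\ln^2\ell\to a\in[0,\infty)$. Let $D_\ell$ be the infimum of those $D$ for which there is a convex $(\kappa,D)$-tight scheme of dimension at most $N_\ell$. Since $1\le D_\ell\le\kappa$ and $N(\ell,\kappa,D)$ is nonincreasing in $D$,
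$$
\lim_{\ell\to\infty}D_\ell=\max\big\{1,\ \kappa\tanh^2(1/a)\big\},
$$
where $\tanh(1/0)=1$. Every polynomial bound on the dimension gives $a=0$, and hence the factor $\kappa$ of the scalar penalty function.

**Remark 2.** The lower bound concerns penalties that are convex functions of $G(x)$ alone and are linear in the parameter. Example 2 shows that convexity cannot be dropped. The penalty (2) of Lipp and Boyd is convex and has $D=1$ with a matrix parameter. However, it either keeps a slack matrix and its semidefinite constraints in the penalized problem or, once the slack is eliminated, depends on the parameter nonlinearly. Theorem 1 shows that one of these departures is necessary for a fixed improvement over the scalar factor in polynomial dimension. The scheme from Theorem 2 establishes the sharpness of the bound and is not proposed for numerical use.
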